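# On the Price of Wrong Predictions in Locally Dynamic Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary search trees that may reposition only the key being accessed. Chen, Cao, Stepin and Chen [ICML '25] showed that Treaps of this kind attain the working-set bound when an oracle predicts how many distinct keys will be requested before the current key returns. We determine how often this oracle may be wrong. On $n$ keys, a fraction $\epsilon\gg 1/n$ of wrong predictions costs
$$\log_2(\epsilon n)\pm O(\log\log(\epsilon n))$$
per access, on top of a constant times the working-set bound. The working-set bound therefore survives if and only if $\epsilon=O(1/n)$. The upper bound is attained on long sequences by a single Treap that does not know $\epsilon$. The lower bound holds for every online rule that rotates only the accessed key, even with randomization, unlimited memory and free rotations. In particular, without predictions no such rule has a better competitive ratio than a static balanced tree, up to lower-order terms. We also show that lookahead $\ell$ yields the tight ratio $\Theta(\log n/\log\ell)$ to the working-set bound.

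## 1 Introduction

The simplest way to make a binary search tree (BST) adapt to its input is to move the key that was just requested. Move-to-root and simple exchange (Allen & Munro, 1978), frequency-ordered trees (Bitner, 1979) and adaptive weighted Treaps (Seidel & Aragon, 1996) all work this way. Splay trees (Sleator & Tarjan, 1985) also rearrange the rest of the search path. They achieve the *working-set bound*, which charges each access the logarithm of the number of distinct keys requested since the previous access to the same key.

Chen et al. (2025) showed that predictions can replace this extra restructuring. Their *locally dynamic* Treaps change one priority per access, that of the accessed key, and reach the working-set bound given the size of that key's next working set. For inexact predictions, they bound the extra cost by the total absolute error of the log-scores. This guarantee assumes that the predicted scores sum to $O(1)$ at all times.

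True scores satisfy the assumption, but predicted scores need not. If a key is wrongly announced as about to return, it stays near the root, and the tree cannot move it until it is requested again. This suggests three questions.

> - Does a locally dynamic tree need predictions to reach the working-set bound?
> - If so, what fraction of them may be wrong?
> - What is the best possible cost beyond that fraction?

We answer all three. Predictions are necessary, the tolerable error rate is $\Theta(1/n)$, and to first order each further doubling of the rate adds one comparison to the average access. For example, an oracle that is exactly right on all but an $n^{-1/2}$ fraction of accesses can force $(\frac12-o(1))\log_2 n$ comparisons per access on a sequence whose working-set bound is constant per access.

### 1.1 Overview

**Clocked Priorities.** A misplaced key cannot be demoted, so we let all later priorities drift upward past it. At time $t$, given the prediction $\hat r_t$, the accessed key receives the priority
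$$\frac tn-4\ln(1+\hat r_t)-\ln\ln\frac1{U},\qquad U\sim U(0,1). \tag{1}$$
A mistake fades after about $n$ accesses, so on average about $\epsilon n$ mistakes are felt at a time. Each key also sinks at rate $1/n$ while it waits. Summed over the $n$ keys, this costs $O(1)$ per access.

**The Leading Constant.** A clocked Treap on $1/\epsilon$ keys tolerates error rate $\epsilon$. We therefore place $\log_2(\epsilon n)$ levels of binary search above many small clocked Treaps. The difficulty is that $\epsilon$ is unknown and a separator can be put in place only when it is requested. We show that the separators can be learned from the requests with a bounded number of corrections.

**A Matching Lower Bound.** Suppose a key is requested in a burst of random length. A tree that serves the burst cheaply must lift the key above all its nearby keys on at least one side, and it may choose the side. We let successive burst keys follow a random walk, so that on either side there is a fair chance that no later burst undoes the lift. A sweep through the nearby keys then pays for the lift many times.

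Our contributions are as follows.

- Priority (1) has overhead $O(\log(1+\epsilon n))$ per access, with no assumption on the sum of the scores (Section 2.1). A refinement has leading constant 1 (Section 2.2).
- No locally dynamic tree does better. This also settles the case without predictions and the dependence on the mean absolute error (Section 3).
- We determine the value of bounded lookahead, and show that even full knowledge of the future does not make sequential access cheap (Section 4).

### 1.2 Related Work

Lin et al. (2022) introduced learning-augmented Treaps for predicted frequencies. Zeynali et al. (2024) gave a dictionary that is both consistent and robust in that static setting. The closest work to ours is the dynamic part of Chen et al. (2025, Theorems 4.4 and 4.5), from which we take the model, the oracle and the counting argument in Lemma 2.6. Their dynamic theorems are stated for B-Treaps. We treat binary trees and make no claim about block layouts.

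It is classical that monotone scans defeat move-to-root, and our sweep builds on that example. Move-to-root does attain the working-set bound when the keys are randomly relabeled (Chalermsook et al., 2016), so a lower bound must exploit the key order. Chalermsook et al. (2015) give necessary conditions for the access lemma and for linear-time sequential access. These concern algorithms that always bring the accessed key to the root, and their term "local" has a different meaning. Our trees may leave the key at any depth. We know of no earlier lower bound for this class.

Other restricted models limit the shape of the tree (Bose et al., 2008; Iacono & Pareek, 2026) or its rate of rotation (Iacono, 2026).

Our upper bounds use the weighted priorities of Seidel & Aragon (1996). Aging old items by inflating new ones is a known device in caching (Cao & Irani, 1997) and in stream sampling (Cormode et al., 2009).

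## 2 Locally Dynamic Search Trees

The keys are $[n]$, with $n\ge2$, and $\log$ means $\log_2$. The root has depth 1, and every key is its own ancestor. We write $[x,y]$ for the keys between $x$ and $y$ inclusive, in either order. In a BST $T$, every nonempty interval $I$ has a unique shallowest key, denoted $\mathsf{top}_T I$. A *Treap* is the BST in which $\mathsf{top}\,I$ is always the key of highest priority in $I$. We use the following standard fact throughout.

**Observation 1.** A key $y$ is an ancestor of $x$ if and only if $y=\mathsf{top}[x,y]$.

**Definition 2.1 (Locally Dynamic Tree).** A change from $T$ to $T'$ is *local at $x$* if $\mathsf{top}_{T'}I=\mathsf{top}_TI$ for every interval $I$ that does not contain $x$. A *locally dynamic tree* chooses an initial BST $T_0$ and serves accesses $x_1,\dots,x_m$. At time $t$ it pays the *search cost* $\mathsf{depth}_{T_{t-1}}(x_t)$ and then moves to $T_t$ by a change local at $x_t$. Its *cost* is the search cost plus the number of rotations. Other computation is not charged.

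Changing the priority of $x$ in a Treap is local at $x$, and it takes as many rotations as the change in the depth of $x$. A *locally dynamic Treap* makes only such changes.

Rotating any edge at $x$ is also local at $x$. Indeed, choose priorities for the current tree in which the two ends of the edge are consecutive; the rotation swaps them, which can be done by changing only the priority of $x$. Hence Definition 2.1 covers every rule that only rotates the accessed key, up or down, any number of times.

**Definition 2.2 (Working Sets and Predictions).** Let $r_t$ be the number of distinct keys among $x_{t+1},\dots,x_{t'}$, where $t'$ is the next access to $x_t$. If there is none, let $r_t=n$. The *working-set bound* is
$$\mathsf{WS}=\sum_{t=1}^m\log(1+r_t)\ \ge m.$$
An online tree receives a prediction $\hat r_t\in[n]$ together with $x_t$. The prediction is *bad* if $\log(1+\hat r_t)$ and $\log(1+r_t)$ differ by a factor greater than 2, and *good* otherwise.

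An *input* consists of the accesses and the predictions. It is fixed independently of the tree's random choices. Our upper bounds count only bad predictions as errors, while our lower bound counts every inexact one.

### 2.1 Clocked Treaps

**Theorem 2.3 (Clocked Priorities).** Consider the locally dynamic Treap with priorities (1), initialized with $t=0$ and $\hat r=n$ for every key. If at most $\epsilon m$ predictions are bad, where $0\le\epsilon\le1$, its expected cost is
$$O\big(\mathsf{WS}+m\log(1+\epsilon n)\big).$$

**Proof Plan.** We read (1) as a weighted random priority. Lemma 2.4 bounds the cost of one access in terms of the weights. Lemma 2.6 shows that, relative to the clock, good predictions contribute total weight at most 1 and bad ones decay geometrically. We state it for a subset of the keys, for reuse in Section 2.2.

A *priority of weight $w$* is an independent sample of $\ln w-\ln\ln(1/U)$. The next lemma is essentially due to Seidel & Aragon (1996).

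**Lemma 2.4.** In a Treap of total weight $W$, a key $x$ of weight $w$ has expected depth at most $1+2\ln(W/w)$. Giving it a fresh priority of weight $w'$ takes at most $3+2|\ln(w'/w)|$ rotations in expectation.

*Proof.* The variable $\ln(1/U)/w$ is exponential with rate $w$. So in any collection of priorities, each is the highest with probability proportional to its weight.

For $y\ne x$, let $S_y$ be the weight of $[x,y]\setminus\{x\}$. Then $y$ is an ancestor of $x$ with probability $w_y/(w+S_y)$. On each side of $x$, these terms sum to at most $\int_0^{W-w}dS/(w+S)=\ln(W/w)$.

The probability that $y$ is an ancestor before the update but not after it is
$$w_y\left(\frac1{w+S_y}-\frac1{w+w'+S_y}\right).$$
The bracket decreases in $S_y$, and its integral over $[0,\infty)$ is $\ln(1+w'/w)$. Counting both sides of $x$, and gained ancestors as well as lost ones, gives at most $2\ln(1+w'/w)+2\ln(1+w/w')\le 3+2|\ln(w'/w)|$. ∎

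**Definition 2.5 (Clocked Treap).** A *clocked Treap of scale $N$* manages a set of at most $N$ keys and stores a subset of them. Some accesses to these keys are *offered* to it, including all accesses to stored keys. If the $i$-th offer occurs at time $t$, then $x_t$ is stored with a fresh priority of weight
$$e^{i/N}\big(1+\min\{\hat r_t,N\}\big)^{-4}.$$
Initially stored keys have weight $(1+N)^{-4}$. The Treap may be emptied at any moment, without resetting $i$. Offers and emptyings depend only on the input.

**Lemma 2.6.** Suppose there are $u\ge1$ offers, of which $\beta$ carry bad predictions, and that $d$ initially stored keys are ever accessed. The offers that find their key stored have expected total cost at most
$$2u\ln\Big(1+\frac{N\beta}{u}\Big)+O\Big((\beta+d)\log(1+N)+\sum_{t\text{ offered}}\log(1+r_t)\Big).$$

*Proof.* Just before the $i$-th offer, sort the stored keys by their next access, with keys that never return placed last. Consider the $p$-th key, and suppose its weight was set at time $t$. That was its most recent access. Hence $r_t\ge p$: either $r_t$ counts all of the first $p$ keys, or $r_t=n$.

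If $\hat r_t$ is good, then $(1+\hat r_t)^2\ge1+p$. Since also $N\ge p$, the key has weight at most $e^{i/N}(1+p)^{-2}$. The same bound holds for an initial weight. As $\sum_{p\ge1}(1+p)^{-2}<1$, the total weight is at most $e^{i/N}(1+z_i)$, where
$$z_i=\sum_{j<i,\ \text{offer }j\text{ bad}}e^{-(i-j)/N},\qquad\sum_iz_i\le\frac{\beta}{e^{1/N}-1}\le N\beta.$$

Let $\lambda_i=\ln(1+\min\{\hat r,N\})$, where $\hat r$ is the prediction at offer $i$, and let $\lambda_0=\ln(1+N)$. Suppose offer $i$ finds its key stored with a weight set at offer $j$, taking $j=0$ for an initial weight. By Lemma 2.4, its expected cost is at most
$$2\ln(1+z_i)+O\Big(1+\frac{i-j}N+\lambda_j+\lambda_i\Big).$$

By concavity, the first terms sum to at most $2u\ln(1+N\beta/u)$. For each key the intervals $(j,i]$ are disjoint, so the terms $(i-j)/N$ sum to at most $u$ over all keys. Each $\lambda_i$ with $i\ge1$ appears at most twice, and $\lambda_0$ at most $d$ times. A good prediction at time $t$ has $\lambda_i\le2\ln(1+r_t)$, and a bad one has $\lambda_i\le\ln(1+N)$. Finally, $u\le\sum_{t\text{ offered}}\log(1+r_t)$. ∎

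*Proof of Theorem 2.3.* Apply Lemma 2.6 with $N=n$, all keys stored and all accesses offered. The last access to each key has $r_t=n$, so $d\log(1+n)\le\mathsf{WS}$. By concavity, $\epsilon\log(1+n)\le\log(1+\epsilon n)$. ∎

**Remark.** The clock term cannot be dropped. Suppose priorities are sampled independently from a continuous distribution that depends only on the prediction, as for the composite priorities of Chen et al. Access $1,\dots,n$ and then repeat key 1, always predicting 1. After the first $n$ accesses all priorities are i.i.d., so key 1 has expected depth at least $\ln n$ forever, although the error rate tends to zero.

### 2.2 The Optimal Leading Constant

**Theorem 2.7 (Sharp Upper Bound).** There is an online locally dynamic Treap, independent of $\epsilon$, whose expected cost on every input with at most $\epsilon m$ bad predictions is at most
$$m\log(1+\epsilon n)+O\big(\mathsf{WS}+m\log\log(4+\epsilon n)\big)+n^{O(\log n)}.$$

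**Proof Plan.** We describe a *stage of height $k$*, which can start from any Treap. Lemma 2.8 shows that all but a bounded number of its accesses pass at most $k$ separators, and then either stop or enter a clocked Treap of scale about $n/2^k$. We then let $k$ follow the observed number of errors.

Halve $[n]$ recursively, as evenly as possible, for $k$ levels. This gives a binary *template* in which node $v$ has an interval $I_v$ and, if internal, a left child $v_0$ and a right child $v_1$. Each leaf has a clocked Treap of scale $N_k=\lceil n/2^k\rceil$ that manages its interval.

We represent the priorities by a list of all keys, highest first, divided into nested segments. At a leaf, $\mathsf{list}(v)$ consists of the keys stored in its clocked Treap, in their priority order. At an internal node,
$$\mathsf{list}(v)=p_v,\ \mathsf{list}(v_0),\ \mathsf{list}(v_1),\ \mathsf{dead}(v),$$
where the *pivot* $p_v$ may be absent. The whole list is $\mathsf{list}(\mathrm{root})$ followed by one more dead segment. Keys in dead segments are *dead*, and all others are *live*. A stage begins by declaring the whole existing list dead, which moves no key.

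After searching for $x$, descend through the template nodes whose intervals contain $x$. At node $v$, do the following.

1. If $v$ is a leaf, offer the access to its clocked Treap, move $x$ to the resulting place in $\mathsf{list}(v)$, and stop.
2. If $x=p_v$, stop.
3. If $x\in I_{v_0}$, and $p_v$ is absent or smaller than $x$, then *install* $x$ and stop. To install, remove $x$ from the list, rename all of $\mathsf{list}(v)$ as $\mathsf{dead}(v)$, and put $x$ in front of it as the new pivot. This clears all pivots and clocked Treaps below $v$.
4. Otherwise, continue to the child.

Only $x$ changes its position relative to other keys, so this is a locally dynamic Treap. The rules preserve three invariants:

- $\mathsf{list}(v)\subseteq I_v$.
- If $p_v$ is present, it lies in $I_{v_0}$ and exceeds every key of $\mathsf{list}(v_0)$.
- If $p_v$ is absent, $\mathsf{list}(v_0)$ is empty.

In particular, an access to a live key descends to the node that holds it. Offers and installations depend only on the input, so Definition 2.5 applies at each leaf.

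**Lemma 2.8.** In a stage of height $k$, an access to a pivot costs at most $k$. An access to any other live key costs at most $k$ plus its cost in its clocked Treap. All accesses to dead keys together cost at most $2n^2(2n+2)^k$.

*Proof.* Let $x$ belong to the list of a child of $v$. Keys of $\mathsf{dead}(v)$ have lower priority than $x$, so they do not affect its ancestors. The pivot $p_v$, if present, has the highest priority in $\mathsf{list}(v)$ and separates the two child lists in key order. If it is absent, the left list is empty. Thus the ancestors of $x$ in the Treap on $\mathsf{list}(v)$ are $p_v$, if present, and its ancestors in the Treap on the child's list. Induction gives the first two claims for search cost. They extend to rotations because an access to a live key changes no pivot.

Let $f(j)$ be the largest possible number of installations at or below a node of height $j$, during a part of the stage with no installation above that node. The node's own pivot only increases, so $f(j)\le n+2(n+1)f(j-1)$, with $f(0)=0$. Hence $f(k)+1\le(2n+2)^k$.

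Every access leaves its key live, and keys die only at an installation or at the start of the stage. So at most $n(2n+2)^k$ accesses find a dead key. Each costs at most $2n$. ∎

*Proof of Theorem 2.7.* Let $\kappa=\lceil\log n\rceil$, and divide time into periods of length
$$P=2n^2(\kappa+1)(2n+2)^\kappa.$$
Before each access, let $C$ count the bad predictions of the current period whose keys have since been accessed again. The tree can compute $C$, and at most $n$ earlier bad predictions of the period are missing from it. Let $k$ be the least nonnegative integer with $C\le2^kP/n$, so that $k\le\kappa$. Start a new stage of height $k$ whenever a period begins or $k$ increases.

A stage of height $k$ contains $\beta_k\le2^kP/n+n+1\le2^{k+1}P/n$ bad predictions. Since $N_k\le2n/2^k$, we have
$$N_k\beta_k\le4P. \tag{2}$$

Consider a complete period with $eP/n$ bad predictions and final height $k^*$. It has at most $k^*+1$ stages, and minimality of $k^*$ gives $k^*\le1+\log(1+e)$. We add up the bounds of Lemmas 2.6 and 2.8 over its stages and leaves, with $d=0$.

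- Pivots contribute at most $k^*P$, and dead keys at most $P$.
- By (2) and concavity, the leading terms of Lemma 2.6 contribute at most $2P\ln(1+4(k^*+1))$.
- By (2), $\sum_k\beta_k\log(1+N_k)\le4P\sum_k\log(1+N_k)/N_k$. This is $O(P)$ because $N_k\ge2^{\kappa-k-1}$.

The period therefore has expected cost at most $P\psi(e)$ plus a constant times its share of $\mathsf{WS}$, where
$$\psi(e)=\log(1+e)+2\ln\big(9+4\log(1+e)\big).$$
This function is positive, increasing and concave. By Jensen's inequality, the terms $P\psi(e)$ sum to at most $m\psi(\epsilon n)$. The last, incomplete period costs at most $2nP=n^{O(\log n)}$. ∎

## 3 Limits of Robustness

We now show that Theorem 2.7 is optimal among all locally dynamic trees, whether or not they use priorities.

**Theorem 3.1 (Lower Bound).** Let $\epsilon\le1$, and suppose $\Lambda=\lceil\log(\epsilon n)\rceil$ exceeds a sufficiently large absolute constant. For every randomized online locally dynamic tree, there are arbitrarily long inputs such that:

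1. All but at most $\epsilon m$ predictions are exact.
2. $\mathsf{WS}\le(1+O(1/\Lambda))m$, and an offline locally dynamic Treap has cost $(1+O(1/\Lambda))m$.
3. The expected search cost of the online tree is at least $(\Lambda-7\log\Lambda-O(1))m$.

**Proof Plan.** We divide the keys into blocks and request bursts in randomly chosen blocks. The top of a random block is deep. By Lemma 3.2, a key can be shallower than that only if it is above one whole side of its block. By Lemma 3.3, there is a fair chance that it stays there. Lemma 3.4 shows that the resulting cost outweighs the saving. We then fix the random input.

Call a key $x\in[a,c]$ *left-exposed* in this interval if $x=\mathsf{top}[a,x]$, and *right-exposed* if $x=\mathsf{top}[x,c]$. It is *exposed* if either holds.

**Lemma 3.2.** Let $x\in I=[a,c]$, and let $T'$ arise from $T$ by changes local at $x$. If $x$ is not exposed in $T'$, then
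$$\mathsf{depth}_{T'}(x)\ge\mathsf{depth}_T(\mathsf{top}_TI).$$

*Proof.* Let $y$ be a proper ancestor of $\mathsf{top}_TI$ in $T$. It lies outside $I$, say $y<a$, and it is an ancestor of every key of $I$. Put $v=\mathsf{top}_{T'}[a,x]$. Then $v$ is an ancestor of $x$ in $T'$, and $v<x$ because $x$ is not left-exposed.

The interval $[y,v]$ does not contain $x$, so its top is still $y$ in $T'$. Hence $y$ is an ancestor of $v$, and therefore a proper ancestor of $x$, in $T'$. The case $y>c$ is symmetric. ∎

**Lemma 3.3.** Let $q,h\ge1$ be integers and $s=2q^2$. There is a random integer sequence $Y_1,\dots,Y_{sh}$ with $|Y_i|<(s+1)^h$ and the following property. Conditioned on any $Y_1,\dots,Y_i$, all later terms are greater than $Y_i$ with probability at least $1/(4q)$. The same holds with "smaller" in place of "greater".

*Proof.* Take independent uniform signs $\xi_i$, and set
$$Y_1=0,\qquad Y_{i+1}=Y_i+\xi_i(s+1)^{h-\lceil i/s\rceil}.$$
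The steps form $h$ phases of $s$ steps each, with total length $(s+1)^h-1$. After a phase with step length $\sigma$, all remaining steps have total length $\sigma-1$. It therefore suffices that the sums $\xi_i+\dots+\xi_j$ stay positive until the end of the phase containing step $i$.

A simple random walk stays strictly positive for its first $2u$ steps with probability $\frac12\binom{2u}{u}4^{-u}$ (Feller, 1968, Section III.3), which is at least $1/(4\sqrt u)$. Take $u=q^2$. The other direction is symmetric. ∎

**The Input Distribution.** Set
$$q=\Lambda^3,\qquad s=2q^2,\qquad\mu=\lceil\Lambda^3/\epsilon\rceil,\qquad b=4q\mu\Lambda,\qquad g=\lfloor n/(3b)\rfloor.$$
Let $h$ be the largest integer with $2(s+1)^h\le b$. Since $b\ge4\Lambda^7$, we have $h\ge1$. Form $g$ disjoint blocks of $3b$ consecutive keys. The input consists of independent *rounds*, each with two parts.

*Bursts.* Each block draws an independent sequence from Lemma 3.3, translated to lie in its middle third. We make $sh$ passes, each visiting all blocks in a fresh uniformly random order. In pass $i$, the visit to a block is a *burst* of accesses to the $i$-th key of its sequence. After each access, the burst ends independently with probability $1/\mu$. Every prediction in a burst is 1.

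*Sweep.* For each block in turn, access its left third in increasing order, its right third in decreasing order, and then its middle third. Finally access the keys outside the blocks. The order is the same in every round, and every prediction in a sweep is $n$.

A round has $K=gsh$ bursts, of expected total length $M=\mu K$. We need the estimates
$$\Lambda-7\log\Lambda-O(1)\le\log g\le\Lambda,\qquad n\le\frac{12M}{\Lambda^2h},\qquad (K+n)\log(1+n)=O\Big(\frac M\Lambda\Big). \tag{3}$$
The first follows from $1/\epsilon\le b\le8\Lambda^7/\epsilon$, and the second from $n\le6bg$. For the third, $n\le2^\Lambda/\epsilon$ gives $\log(1+n)=O(\mu/\Lambda^2)$, which handles $K$. Moreover $n\le2^\Lambda b<2^{\Lambda+1}(s+1)^{h+1}$ gives $\log(1+n)=O(\Lambda h)$, which together with the second estimate handles $n$.

**Lemma 3.4.** From any starting state, an online locally dynamic tree has expected search cost at least $(\mu-1)K(\log g-3)$ in a round.

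*Proof.* For a given burst, let $H$ be the depth of the top of its block just before the burst, capped at $\Lambda$. Let $D$ be the depth of its key after the last access of the burst has been served. Let $A$ be the event that the key is then exposed in its block. By Lemma 3.2,
$$D\ge H-\Lambda\mathbf 1_A. \tag{4}$$

*Blocks are deep.* Suppose $j$ blocks remain in the current pass. Their tops are distinct nodes, and the $i$-th shallowest has depth at least $\log i$, where $\log i\le\log g\le\Lambda$. Given the past, the next block is uniform among them. Thus $\mathbb E[H]\ge\frac1j\log j!\ge\log j-\log e$. Summing over $j=1,\dots,g$ and over the passes gives
$$\sum_{\text{bursts}}\mathbb E[H]\ge K(\log g-3). \tag{5}$$

*Cost of a burst.* Let $G$ be its length, and let $D_i$ be the depth of its key after the $i$-th access. Given $G\ge i$, the decision to continue is independent of $D_i$. So the accesses after the first have expected search cost
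$$\sum_{i\ge1}\mathbb E[D_i\mathbf 1_{G>i}]=(\mu-1)\sum_{i\ge1}\mathbb E[D_i\mathbf 1_{G=i}]=(\mu-1)\,\mathbb E[D]. \tag{6}$$

*Cost of the sweep.* Call a burst *left-stuck* if its key $x$ ends left-exposed and all later bursts of its block in this round have keys greater than $x$. Define *right-stuck* symmetrically. The remaining steps of the block's walk are independent of everything up to the end of the burst. By Lemma 3.3, the burst is stuck on at least one side with probability at least $\Pr[A]/(4q)$.

Suppose the burst is left-stuck, and let $z$ be in the left third of its block. At the end of the burst, $x=\mathsf{top}[z,x]$. No key of $[z,x]$ is accessed from then until the sweep reaches $z$. Hence $x$ lies on the search path of each of these $b$ keys $z$.

Different left-stuck bursts of a block have different keys, so their contributions add. Right-stuck bursts contribute in the same way to the right third. The sweep therefore has expected search cost at least
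$$\frac b{4q}\sum_{\text{bursts}}\Pr[A]=\mu\Lambda\sum_{\text{bursts}}\Pr[A]. \tag{7}$$

By (4), (6) and (7), the expected search cost of the round is at least $(\mu-1)\sum\mathbb E[H]$. Now apply (5). ∎

*Proof of Theorem 3.1.* Take $R$ rounds. Let $S$ be the total search cost, and put $\gamma=\log g-5\ge0$. The length $m$ is random, with mean $R(M+n)$. By Lemma 3.4 and (3),
$$\mathbb E[S-\gamma m]\ge RM\Big(2-\frac1{\Lambda^2}-\frac{12}\Lambda\Big)\ge RM.$$
By the law of large numbers, the event $m<RM/2$ has probability tending to zero as $R\to\infty$. On that event $S-\gamma m\le nRM/2$. So for every large $R$ there is a fixed input with $m\ge RM/2$ whose expected search cost, over the tree's coins, exceeds $\gamma m$. With (3), this proves the third claim.

In a burst, only the last prediction can be inexact. In a sweep, the prediction for a key is exact unless that key has a burst in the next round, because all sweeps use the same order. Thus at most $2RK\le4m/\mu\le\epsilon m$ predictions are inexact.

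All but at most $R(K+n)$ accesses have $r_t=1$. By (3),
$$\mathsf{WS}\le m+R(K+n)\log(1+n)=(1+O(1/\Lambda))m.$$
An offline Treap can start balanced, raise each burst key to the root at the first access of the burst, and restore its old priority at the last. It pays at most $m+O(R(K+n)\log n)=(1+O(1/\Lambda))m$. ∎

### 3.1 Consequences

Theorems 2.3 and 3.1 show that cost $O(\mathsf{WS})$ can be guaranteed exactly when $\epsilon=O(1/n)$. The hard inputs are arbitrarily long, so the lower bounds persist when any additive term $f(n)$ is allowed. We allow such a term in all ratios below.

**Corollary 3.5 (No Predictions).** The best ratio to $\mathsf{WS}$ achievable by a randomized online locally dynamic tree without predictions is $\log n\pm O(\log\log n)$. The same holds for the ratio to the best offline locally dynamic tree.

*Proof.* Apply Theorem 3.1 with $\epsilon=1$. For the upper bound, a static balanced tree pays at most $\log n+1$ per access, and both benchmarks are at least $m$. ∎

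**Corollary 3.6 (Mean Absolute Error).** Fix $0\le\alpha<1$, and consider inputs with
$$\frac1m\sum_t\big|\log(1+\hat r_t)-\log(1+r_t)\big|\le n^{-\alpha}.$$
An online locally dynamic Treap achieves expected cost $O(\mathsf{WS})+(1-\alpha+o(1))\,m\log n+n^{O(\log n)}$. No online locally dynamic tree achieves a constant smaller than $1-\alpha$.

*Proof.* A bad prediction contributes at least 1 to the sum, so Theorem 2.7 applies with $\epsilon=n^{-\alpha}$. Any prediction contributes at most $\log(1+n)$, so the inputs of Theorem 3.1 with $\epsilon=n^{-\alpha}/\log(1+n)$ qualify. ∎

Thus, for binary trees, an overhead linear in the mean absolute error requires some further hypothesis, such as the bound on the sum of predicted scores assumed by Chen et al. No online rescaling or filtering of the predictions can remove that need.

## 4 Exact Knowledge of the Future

The end of a burst can be detected by looking one access ahead. Nevertheless, a short exact view of the future cannot replace the oracle. A tree has *lookahead $\ell$* if it sees $x_{t+1},\dots,x_{t+\ell}$ at time $t$ and receives no predictions.

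**Theorem 4.1 (Lookahead).** For $2\le\ell\le\sqrt n$, the best ratio to $\mathsf{WS}$ achievable by a randomized locally dynamic tree with lookahead $\ell$ is $\Theta(\log n/\log\ell)$.

*Proof.* For the upper bound, call an access *far* if its key does not return within $\ell$ steps. Predict $n$ for far accesses and the exact value for all others. Only far accesses can have bad predictions, and no prediction is an underestimate. Hence the weight bound in the proof of Lemma 2.6 holds with every $z_i$ replaced by 0. With $F$ far accesses, priority (1) therefore has expected cost $O(\mathsf{WS}+F\log n)$.

At most $2\,\mathsf{WS}/\log\ell$ far accesses have $r_t>\sqrt\ell$. Consider the far accesses with $r_t\le\sqrt\ell$; they exist only if $m>\ell$. Within any $\ell$ consecutive times they have distinct keys, and all these keys are counted by $r_t$ for the earliest of them. So there are at most $\sqrt\ell$ in each window, and at most $2m/\sqrt\ell$ in total. Thus $F=O(\mathsf{WS}/\log\ell)$.

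For the lower bound, assume $n$ is large and take $\ell+1$ disjoint intervals of $n'=\lfloor n/(\ell+1)\rfloor$ keys. On each, generate an independent copy of $R$ rounds from Section 3, with parameters $n'$ and $\epsilon=1$. Pad the copies to equal length by repeating their last keys, and interleave them cyclically.

Fix one interval $J$. The tops of its subintervals define a BST on $J$, in which depths are no larger than in the whole tree. Accesses outside $J$ leave this BST unchanged, and accesses inside $J$ change it locally.

Now condition on the other copies. This BST can be maintained online without lookahead: on receiving the next access to $J$, simulate the intervening accesses to other intervals, and then this one. Before the last access of the $R$ rounds, every lookahead window in this simulation is already known. By Lemma 3.4, summed over the copies, the expected search cost is $\Omega(\ell RM\log n)$.

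For large $R$, the expected padded length of a copy is $O(RM)$, since round lengths are independent with finite variance. All but at most $R(K+n')$ accesses of each copy have $r_t=\ell+1$. By (3) and $\log n=O(\log n')$, we get $\mathbb E[\mathsf{WS}]=O(\ell RM\log\ell)$. Letting $R\to\infty$ proves the lower bound. ∎

Chen et al. suggest extending their priorities to the unified bound, which also rewards accesses close in key order. General BSTs can attain that bound (Cao et al., 2026). Locally dynamic binary trees cannot, whatever the oracle.

**Proposition 4.2 (Sequential Access).** Every locally dynamic tree, even offline, pays at least $\frac12(R-1)\log n!$ for $R$ consecutive scans $1,2,\dots,n$.

*Proof.* Let $T$ be the tree between two scans, and let $y$ be an ancestor of $z$ in $T$. If $y\ge z$, then $y$ is still $\mathsf{top}[z,y]$ when the next scan searches for $z$. If $y<z$, then $y$ was already $\mathsf{top}[y,z]$ just after the previous scan served $z$.

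The depth of $z$ after it is served is at most the cost of serving it, since a rotation changes its depth by at most one. So the two scans together cost at least the sum of all depths in $T$, which is at least $\log n!$. Sum over the $R-1$ consecutive pairs of scans. ∎

The dynamic finger and unified bounds of this sequence are $O(Rn)$, so both are missed by a factor of $\Omega(\log n)$.

**Remark.** We have not determined the exact second-order term between Theorems 2.7 and 3.1. We also do not know whether the additive term in Theorem 2.7 can be made polynomial, or whether the upper bounds can be achieved deterministically.
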